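# The Precision Threshold of Gradient-Free Decentralized Stochastic Optimization, up to Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient-free methods are usually analyzed with exact function values. We ask how large a worst-case error $\nu$ in each value can be before the per-agent query complexity $\mathcal O(d\varepsilon^{-3}/K)$ of Cai, Chen, and Sayed becomes unattainable. Errors may depend on earlier queries. Under expected smoothness and bounded variance, with the number of agents $K$ and the problem constants fixed and $\varepsilon$ small, the threshold is $\Theta(\varepsilon^2\min\{1,\sqrt{\log(1/\varepsilon)/d}\})$ in every dimension $d$. The governing quantity is $\kappa=L\nu\sqrt d/\varepsilon^2$, where $L$ is the smoothness constant. When $\kappa$ exceeds a constant and $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$, every randomized method needs $d\varepsilon^{-2}e^{\Omega(\kappa^2)}$ queries, even without sampling noise. Conversely, for $\nu$ below a small multiple of $\varepsilon^2/L$, a method with one exact network average per iteration needs $\mathcal O(d\varepsilon^{-3}/K+d\varepsilon^{-2}e^{\mathcal O(\kappa^2)})$ queries per agent. We also determine the finite-sum threshold in high dimension.**

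## I. Introduction

Zeroth-order (ZO) methods train models from loss evaluations alone, often on low-precision hardware. Because they subtract nearby values, their guarantees depend on how accurate those values are. We study this dependence for the $K$-agent problem

$$\min_{w\in\mathbb R^d}J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\mathbb E\,Q_k(w;\xi_k).\tag{1}$$

In the *stochastic* setting, $\xi_k$ has a general distribution. In the *finite-sum* setting, it is uniform on $N$ local samples. A query $(w,\xi_k)$ returns a number within $\nu$ of $Q_k(w;\xi_k)$. The error may depend on the instance and on all queries and samples up to and including the current round. The goal is an $\varepsilon$-stationary point, meaning $\mathbb E\|\nabla J(\widehat w)\|^2\le\varepsilon^2$. All other arithmetic is exact.

Cai, Chen, and Sayed [1] combine coordinate-wise differences with variance reduction. For $\nu=0$ they state per-agent complexities with leading terms $d\varepsilon^{-3}/K$ and, up to a network factor, $d\sqrt{N/K}\,\varepsilon^{-2}$. They observe that finite precision restricts the smoothing radius, but do not quantify its effect.

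Earlier work locates the admissible error approximately. Coordinate-wise differences tolerate errors of order $\varepsilon^2/(Ld)$ on deterministic problems [2]. Lower bounds that hide a function by concentration of measure appear in [3] and [4] for convex problems, and in [5] for second-order stationarity. The thresholds in [4], [5] are tight up to logarithms. Closest to our question, Loginov et al. [6] use random orthonormal frames on highly smooth, strongly convex problems. They determine the admissible adversarial error up to a factor $\min\{\sqrt d,\sqrt{\log(4T)}\}$ for $T$ queries. For nonconvex problems with exact values, Xia and Yuan [7] prove an $\Omega(d\varepsilon^{-2})$ lower bound in high dimension. To our knowledge, the complexity inside the logarithmic window between the two kinds of noise bounds had not been determined.

**Contributions.** (i) In high dimension and for $\kappa$ above a constant, we prove that evaluation errors *multiply* the cost $d\varepsilon^{-2}$ by $e^{\Omega(\kappa^2)}$. A plain hiding argument combined with [7] gives only the larger of these two factors. (ii) We give a nonlinear gradient estimator that matches this bound up to the constant in the exponent, and a variance-reduction scheme in which evaluation errors do not accumulate. (iii) In the regimes of Corollaries 1 and 2, we determine up to constants the largest error compatible with the leading terms of [1].

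## II. Algorithm Development

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ and $t_+=\max\{t,0\}$. With $\Delta,L,\sigma$ as in Section III-A, set

$$M=\frac{L\Delta}{\varepsilon^2},\qquad\kappa=\frac{L\nu\sqrt d}{\varepsilon^2},\qquad q=\begin{cases}\max\{1,\sigma/\varepsilon\}&\textbf{(Stochastic)}\\ \sqrt{KN}&\textbf{(Finite-sum)}.\end{cases}$$

Summed over the agents, and without the network factor, both leading terms of [1] have the order $dMq$.

### A. A brief review of frame differences

For a uniformly random orthonormal basis $U=(u_1,\dots,u_d)$ and a radius $h$, define

$$G_h(w)=\sum_{j=1}^d\frac{Q_k(w+hu_j;\xi)-Q_k(w-hu_j;\xi)}{2h}\,u_j.\tag{2}$$

This is the estimator of [1] in a rotated basis, as in [6]. Its truncation error is $\mathcal O(Lh)$, and evaluation errors change it by at most $\sqrt d\,\nu/h$. These bounds give accuracy $\varepsilon$ only when $\kappa=\mathcal O(1)$.

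### B. ZO dead-zone estimator

To pass this limit, we use the rare directions along which the gradient has an unusually large projection. Fix an integer $1\le m\le d$ and let $n=\lceil Cde^{2m}\rceil$. Draw independent $u_1,\dots,u_n\sim\mathcal N(0,I_d)$, and redraw the whole set until

$$\#\{t:\langle v,u_t\rangle\ge\sqrt m\}\ge\tfrac18ne^{-m}\quad\text{for every unit vector }v.\tag{3}$$

This step uses no queries. Let $f$ be the mean of $b$ fresh sample losses of one agent. Let $Y_t$ be the observed value of $[f(w+\delta u_t)-f(w-\delta u_t)]/(2\delta)$. The estimate is

$$\widehat g(w)\in\arg\min_g\sum_{t=1}^n\big(|Y_t-\langle g,u_t\rangle|-\tau\big)_+,\qquad\tau=\frac\nu\delta+11L\delta\sqrt{md}.\tag{4}$$

This is a linear program with Vapnik's insensitive loss [8], and (3) is a small-ball condition in the sense of [9]. Forming the data costs $2nb$ queries.

### C. Proposed multi-radius algorithm

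We use the recursive differences of SPIDER [10] and the nested reference points of [11]. Older reference points are paired with larger radii, where evaluation errors matter less. The bias of a large radius cancels between consecutive levels, as in multilevel Monte Carlo [12].

Let $A=10^4$; constants are not optimized. Set

$$\mu=\frac{\varepsilon}{4L},\quad T=2\lceil16M\rceil,\quad s=\lceil\max\{q^{1/3},A\kappa\}\rceil,\quad m=\max\{1,\lceil A^4\kappa^2\rceil\},$$

$$\delta=\frac{\varepsilon}{AL\sqrt d},\qquad h_1=s\mu,\qquad h_2=s^2\mu,$$

$$b_0=\Big\lceil\frac{As^2}K+e^{2m}\Big\rceil,\quad b_1=\Big\lceil\frac{As^4}K\Big\rceil,\quad b_2=\Big\lceil\frac{As^5}K\Big\rceil,\quad b_3=\Big\lceil\frac{A(q^2+s^4)}K\Big\rceil.$$

Below, $\operatorname{avg}_b$ is an average over $b$ fresh independent pairs $(\xi,U)$. Both terms of a difference use the same pair. In the finite-sum setting we instead take $b_3=N\lceil As^4/(KN)\rceil$, and that batch uses every local sample equally often.

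**Algorithm 1: multi-radius ZO descent**

Start from $w_0=0$. For $i=0,\dots,T-1$, put $i'=s\lfloor i/s\rfloor$ and $i''=s^2\lfloor i/s^2\rfloor$. Each agent $k$ performs these steps.

1. If $s^3\mid i$, set $a_k\leftarrow\operatorname{avg}_{b_3}G_{h_2}(w_i)$. Otherwise, if $s^2\mid i$, set $a_k\leftarrow a_k+\operatorname{avg}_{b_2}[G_{h_2}(w_i)-G_{h_2}(w_{i-s^2})]$.
2. If $s\mid i$, set $c_k\leftarrow a_k+\operatorname{avg}_{b_1}[G_{h_1}(w_i)-G_{h_2}(w_{i''})]$.
3. Set $g_{k,i}=c_k+\widehat g(w_i)-\operatorname{avg}_{b_0}G_{h_1}(w_{i'})$, using the same $b_0$ samples in the last two terms.
4. Obtain $g_i=\frac1K\sum_kg_{k,i}$ and set $w_{i+1}=w_i-\mu g_i/\|g_i\|$, with $0/0=0$.

Output a uniformly random iterate among the $T/2$ with the smallest $\|g_i\|$.

Step 4 can be carried out on a spanning tree, in a number of rounds proportional to the network diameter.

## III. Theoretical Analysis

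### A. Assumptions

We keep the assumptions that [1] places on the costs.

**Assumption 1.** $J(0)-\inf J\le\Delta$.

**Assumption 2 (Expected smoothness).** Each $Q_k(\cdot;\xi)$ is $C^1$, $\mathbb E\nabla Q_k(w;\xi_k)=\nabla J_k(w)$, and
$$\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla Q_k(w';\xi_k)\|^2\le L^2\|w-w'\|^2.$$

**Assumption 3 (Bounded variance, stochastic setting only).** $\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla J_k(w)\|^2\le\sigma^2$.

A method is *successful* if it returns an $\varepsilon$-stationary point for every such instance and all admissible errors. Its cost is its worst-case number of queries, summed over the agents. Methods may randomize, query anywhere, reuse samples, and communicate without limit.

### B. Main results

*1) Proof sketch:* At distance $\varepsilon/L$, a gradient of norm $\varepsilon$ changes the value along a random direction by about $\varepsilon^2/(L\sqrt d)$. Only a fraction $e^{-\Theta(\kappa^2)}$ of directions show a change larger than $\nu$. Estimator (4) recovers the gradient from those directions. For the lower bound, we force the method to learn $\Theta(M)$ hidden vectors in sequence. Each requires $\Omega(d/\kappa^2)$ such rare observations, because the oracle recenters its errors after every one.

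*2) Statements:*

**Theorem 1 (Lower bounds).** *Let $M\ge64$. The following hold in both settings, even when all sample losses of all agents are identical.*

*(a) In every dimension, a successful method costs at least $\frac18e^{\kappa^2/512}$. If $\nu>16\varepsilon^2/L$, no method is successful. Both statements hold when the oracle simply rounds to the nearest multiple of $2\nu>0$.*

*(b) If $M\ge C$, $\kappa\ge C$, and $d\ge CM\log M$, a successful method costs at least*
$$c\,dM\,e^{c\kappa^2}.\tag{5}$$

*Proof.* See Appendix A. □

**Theorem 2 (Upper bound).** *Let $M\ge1$ and $\nu\le\varepsilon^2/(A^2L)$. Algorithm 1 is successful, and the number of queries of each agent is at most*
$$Cd\Big(\frac{Mq+q^2}{K}+Me^{C\kappa^2}\Big).\tag{6}$$

*Proof.* See Appendix B. □

Fix any sufficiently large constant $C_\star$. Let $\nu^\star$ be the supremum of the error levels at which some successful method costs at most $C_\star dMq$.

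**Corollary 1 (Stochastic setting).** *Fix $L,\Delta,\sigma>0$ and $K$. For all sufficiently small $\varepsilon$ and every $d\ge1$,*
$$\nu^\star=\Theta\Big(\frac{\varepsilon^2}{L}\min\Big\{1,\sqrt{\frac{\log(\sigma/\varepsilon)}{d}}\Big\}\Big).\tag{7}$$

**Corollary 2 (Finite-sum setting).** *If $N\ge\max\{4,K^3\}$, $M\ge\max\{C,\sqrt{KN}\}$, and $d\ge CM\log M$, then*
$$\nu^\star=\Theta\Big(\frac{\varepsilon^2}{L}\sqrt{\frac{\log N}{d}}\Big).\tag{8}$$

The constants in (7) and (8) depend only on $C_\star$.

*Proof of both corollaries.* In both cases $2\le q\le M$ and $K\le\sqrt q$. By (6), the budget is met when $\kappa^2\le c\log q$ and $\nu\le c\varepsilon^2/L$.

Conversely, Theorem 1(a) forces $\nu\le16\varepsilon^2/L$. If $d\ge CM\log M$, then (5) forces $\kappa^2=\mathcal O(\log q)$. Smaller $d$ occurs only in Corollary 1, where $M\le q^3$ for small $\varepsilon$. Then $\log(dMq)=\mathcal O(\log q)$, and Theorem 1(a) gives the same restriction. Finally, in Corollary 2 we have $\log q=\Theta(\log N)$ and $\log q\le d$. □

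When $d$ is polynomial in $1/\varepsilon$, only Theorem 1(a) is needed. The order (7) is then also the threshold for ordinary rounding, with constants depending on the degree of the polynomial.

**Corollary 3 (No sampling noise).** *Let $K=1$, $\sigma=0$, $M\ge C$, $d\ge CM\log M$, and $C\le\kappa\le c\sqrt d$. The optimal cost is $dM\,e^{\Theta(\kappa^2)}$.*

*Proof.* Combine (5) with (6) for $q=1$. □

## IV. Examples for Coordinate-Wise Methods

In place of simulations, we compare (7) with three explicit examples. For independent uniform phases $\varphi_j\in[0,2\pi)$, define

$$J(w)=\frac a\omega\sum_{j=1}^d\cos(\omega w_j+\varphi_j),\qquad a=\frac{4\varepsilon}{\sqrt d},\qquad\frac L{2a}\le\omega\le\frac La,\tag{9}$$

and let every $Q_k$ equal $J$. This function is $L$-smooth, its gap is at most $64\varepsilon^2/L$, and $\|\nabla J\|^2\le16\varepsilon^2$. At any point independent of the phases, $\mathbb E\|\nabla J\|^2=8\varepsilon^2$. Assume $M\ge64$.

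*1) Arbitrary radii.* Take $\omega=L/a$ and $\nu\ge16\varepsilon^2/(Ld)$. The errors can remove the $j$th summand from both evaluations of a difference along coordinate $j$. Every coordinate-wise difference then equals zero. A method that sees only such differences fails, whatever its radii and budget.

*2) One large radius.* If $\delta\ge4\pi\varepsilon/(L\sqrt d)$, we can choose $\omega$ in (9) with $\omega\delta\in\pi\mathbb Z$. All coordinate-wise central differences of radius $\delta$ then vanish, even for $\nu=0$. The $\varepsilon$-independent radius in [1, Corollary 1] must therefore be read as an upper bound only.

*3) Accumulation.* Take $Q_k=\frac L2\|w\|^2$. Run the algorithms of [1] with $p=0$, step size $0<\mu<2/L$, and smoothing factor $0<\beta\le\frac12$. Perturb every difference quotient at the previous iterate by $-\nu/\delta$. The agents remain identical and follow $w_{i+1}=w_i-\mu g_i$. The error $e_i=g_i-Lw_i$ satisfies

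$$e_i=(1-\beta)\Big(e_{i-1}+\frac\nu\delta\mathbb 1_d\Big),\qquad\text{so}\qquad\|\nabla J(w_i)\|\to\frac{(1-\beta)\sqrt d\,\nu}{\beta\delta}.$$

With the restriction on $\delta$ from the second example, this limit is at most $\varepsilon$ only if $\nu\le8\pi\beta\varepsilon^2/(Ld)$. The tuning of [1, Corollary 1] has $\beta=\mathcal O(K\varepsilon^2)$, which gives $\nu=\mathcal O(K\varepsilon^4/d)$. For $d\ge\log(1/\varepsilon)$, the optimal level (7) is $\varepsilon^2\sqrt{\log(1/\varepsilon)/d}$.

## V. Conclusion

In the regimes of Corollaries 1 and 2, the leading query complexities of [1] survive evaluation errors up to the orders (7) and (8), and no further. Our upper bound counts queries only. It uses exact network averages and does not address memory or the cost of checking (3). We make no claim about the optimality of the term $dMq$ itself. The product bound (5) uses errors that depend on earlier queries, and we leave open whether it holds for errors fixed in advance.

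## Appendix A: Proof of Theorem 1

### A. Part (a)

Use (9) with $\omega=L/a$. At any point independent of the phases, Hoeffding's inequality gives $\mathbb P(|J|\ge\nu)\le2e^{-\kappa^2/512}$. Rounding returns zero whenever $|J|<\nu$.

Run the method with all answers set to zero. Its queries and output are then independent of the phases. If it makes at most $\frac18e^{\kappa^2/512}$ queries, the true run agrees with this one with probability at least $3/4$. Hence
$$\mathbb E\|\nabla J(\widehat w)\|^2\ge8\varepsilon^2-\tfrac14\cdot16\varepsilon^2>\varepsilon^2,$$
and some fixed choice of phases defeats the method. Since $|J|\le16\varepsilon^2/L$, the two runs always agree when $\nu>16\varepsilon^2/L$. □

### B. Hiding one vector

The next mechanism adapts the lazy updates of [13] and the transcript counting of [14].

Let $v\sim\mathcal N(0,I_D/D)$ and fix $t\ge5$. Maintain a subspace $V$, initially $\{0\}$, with orthogonal projector $P_V$. Queries $\zeta$ satisfy $\|\zeta\|\le1$. If $|\langle v,\zeta-P_V\zeta\rangle|>t/\sqrt D$, add $\zeta$ to $V$ and call this an *update*. In either case, then answer $\langle v,P_V\zeta\rangle$. Every answer is within $t/\sqrt D$ of $\langle v,\zeta\rangle$.

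**Lemma 1.** *Let $0<\eta<1$, $r=\lfloor\eta^2D/(4t^2)\rfloor\ge1$, and $S=\lfloor re^{t^2/4}\rfloor$. For any adaptive strategy making $S$ queries, with probability at least $1-2e^{-\eta^2D/64}$, every query satisfies $|\langle v,\zeta\rangle|\le\eta$.*

*Proof.* Fix the strategy's randomness. For a fixed $I\subseteq\{1,\dots,S\}$, define the *$I$-run* by updating exactly at the times in $I$. In this run, each update that enlarges $V$ reveals the coordinate of $v$ along a new orthogonal unit vector. That vector is determined by the coordinates revealed earlier, and no other information about $v$ is used. The revealed coordinates are therefore conditionally $\mathcal N(0,1/D)$.

Suppose the true run has at least $r$ updates, and let $I$ be the first $r$ update times. The $I$-run then exceeds the threshold at every time in $I$. A union bound gives this event probability at most
$$\binom Sr(2e^{-t^2/2})^r\le(2e^{1-t^2/4})^r\le e^{-rt^2/8}\le e^{-\eta^2D/64}.$$

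Suppose instead that there are fewer than $r$ updates and some query has $|\langle v,\zeta\rangle|>\eta$. Let $I$ consist of the time of that query and the earlier update times. Then $|I|\le r$, and the $I$-run ends with $\|P_Vv\|>\eta$. For fixed $I$, the variable $D\|P_Vv\|^2$ is stochastically dominated by $\chi_r^2$, and $\mathbb Ee^{\chi_r^2/4}=2^{r/2}$. This event thus has probability at most
$$(eS/r)^r\,2^{r/2}e^{-\eta^2D/4}\le e^{rt^2/2-\eta^2D/4}\le e^{-\eta^2D/8}.\qquad□$$

### C. The hard function

We use a randomly rotated chain [15] with smooth progress gates [16]. As in [7], each link also has a hidden vector in a separate block of coordinates.

Let $\gamma(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$ and satisfies $(\gamma')^2\le900\gamma$. Put $\bar\gamma=1-\gamma$ and $\phi(t)=\gamma((t+2)/4)$. Then $\phi'\ge1/6$ on $[-5/4,5/4]$.

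Define $\rho_R(x)=\bar\gamma(\|x\|^2/R^2-1)\,x$. This map is the identity for $\|x\|\le R$ and has norm at most $2R$. Its first two derivatives are bounded by $C$ and $C/R$.

For a constant $\ell\ge2$ and $y\in\mathbb R^H$, let
$$\psi(0)=0,\qquad\psi'(t)=-\min\{1,\operatorname{dist}(t,[-1,1]\cup[4\ell,\infty))\},$$
$$\Theta_j(y)=\gamma\Big(\frac{y_{j-1}}\ell-2\Big)\,\bar\gamma\Big(\sum_{l\ge j}\gamma\Big(\frac{y_l}\ell-1\Big)\Big),\qquad j=1,\dots,H.$$
The first factor is $1$ when $j=1$.

If $\Theta_{j'}>0$ with $j'>1$, then $y_{j'-1}>2\ell$, which forces $\Theta_j=0$ for all $j<j'$. So at most one gate is nonzero at any point. A vanishing gate also has vanishing first and second derivatives. Where a gate is nonzero, its inner sum is below $1$, so that sum has gradient norm at most $30/\ell$. Hence $\|\nabla\Theta_j\|\le C/\ell$ and $\|\nabla^2\Theta_j\|\le C/\ell^2$.

Let $D=\lfloor d/2\rfloor$ and $x,z\in\mathbb R^D$, ignoring any remaining coordinate. Take orthonormal $u_1,\dots,u_H\in\mathbb R^D$ and vectors $v_j\in\mathbb R^D$ with $\frac34\le\|v_j\|^2\le2$. Write $y_j=\langle u_j,\rho_R(x)\rangle$ and $a_j=\langle v_j,\rho_B(z)\rangle$, and define

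$$F(x,z)=\frac\alpha2\|x\|^2+\frac12\|z\|^2+\sum_{j=1}^H\psi(y_j)-\sum_{j=1}^H\Theta_j(y)\big[a_j+\gamma(4a_j-1)\phi(y_j)\big].\tag{10}$$

Choose the constants in the following order.

1. The $z$-gradient of the last sum is bounded independently of $B$ and $\ell$. Choose a universal $B\ge1$ so that $\|\nabla_zF\|\le1$ implies $\|z\|<B$.
2. Each bracket is at most $4B+1$ in absolute value. Choose a universal $\ell$ so that the terms of the $y$-gradient that differentiate a gate have total norm at most $1/40$. Set $\alpha=1/(160\ell)$.
3. The $y$-gradient of the two sums has norm at most $C\sqrt H$. Choose $R=C\sqrt H$ large enough that $\|\nabla_xF\|\le1$ implies $\|x\|<R$.

**Lemma 2.** *The function $F$ is $C$-smooth and $F(0)-\inf F\le CH$. Moreover, $|y_H|\le1$ implies $\|\nabla F\|>1/20$.*

*Proof.* The sum of the $\psi(y_j)$ is $1$-smooth in $y$. At most one term of the last sum contributes at any point, and its first two derivatives in $(y,z)$ are bounded. Composition with $\rho_R$ changes the smoothness constant by a constant factor and an additive $C\sqrt H/R\le C$. Also $F(0)=0$ and $F\ge-4\ell H-4B-1$.

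Suppose $|y_H|\le1$ and $\|\nabla F\|\le1/20$. Both maps $\rho$ are then locally the identity. Taking the inner product of $\nabla_xF$ with $u_j$ gives
$$\big|\alpha y_j+\psi'(y_j)-\Theta_j\gamma(4a_j-1)\phi'(y_j)\big|\le\tfrac1{20}+\tfrac1{40}.$$
This excludes $y_j<-4\ell$. For $|y_j|\le4\ell$ we have $|\alpha y_j|\le1/40$, and the other two terms are nonpositive. Therefore
$$|\psi'(y_j)|+\Theta_j\gamma(4a_j-1)\phi'(y_j)\le\tfrac1{10}.\tag{11}$$

Each coordinate is thus *low*, with $|y_j|\le1.1$, or *high*, with $y_j\ge4\ell-0.1$. Let $j$ be the smallest index such that $y_j,\dots,y_H$ are all low. Then $\Theta_j=1$, and $\nabla_zF=z-\theta v_j$ for some $\theta\ge1$. It follows that $a_j\ge\|v_j\|^2-\|v_j\|/20>1/2$. The left side of (11) is then at least $\phi'(y_j)\ge1/6$, a contradiction. □

### D. Part (b)

If $\kappa^2\ge2048\log d$, part (a) gives a cost of at least $\frac18d^2e^{\kappa^2/1024}$. This proves (5), since $d\ge M$. Assume from now on that $\kappa^2<2048\log d$.

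*Scaling.* Let every sample loss equal $J(w)=40\varepsilon\varrho F(w/\varrho)$, with $\varrho=C\varepsilon/L$ and $H=\lfloor cM\rfloor\ge1$. By Lemma 2, Assumptions 1–3 hold, and $\|\nabla J\|>2\varepsilon$ wherever $|y_H|\le1$.

In the units of $F$, the error allowance is $\nu_0=\nu/(40\varepsilon\varrho)$. Put $t=\nu_0\sqrt D/(2B)=\Theta(\kappa)$ and $\eta=1/(8B)$. For large enough constants in the hypotheses, $t\ge5$, $r\ge1$ in Lemma 1, and $H\le D/2$. Take $S$ from that lemma. Then
$$c\,dM\,e^{t^2/8}\le HS\le d^{C},\tag{12}$$
where the exponent $C$ does not depend on the constants in the hypotheses.

Draw $(u_j)$ as a uniformly random orthonormal frame, and draw the $v_j$ independently from $\mathcal N(0,I_D/D)$. All norm conditions hold except with probability $2He^{-cD}$.

*The oracle.* Consider a method with at most $HS$ queries. List the queries of all agents in order of time, and split them into $H$ phases of $S$ queries each.

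In phase $j$, run the mechanism of Lemma 1 for $v_j$ on the vectors $\zeta=\rho_B(z)/(2B)$. Define the *surrogate answer* by making two changes in (10): replace $y_j,\dots,y_H$ by zero, and replace the $j$th bracket by $2B$ times the mechanism's answer. Later gates then vanish. The surrogate answer depends only on the query, on $u_l,v_l$ for $l<j$, and on the mechanism's answer.

The oracle returns the surrogate answer if it is within $\nu_0$ of $F$. Otherwise it returns $F$. Its errors are therefore always admissible.

Call a query in phase $j$ *safe* if $a_j\le1/4$ and $|y_l|\le1$ for all $l\ge j$. At a safe query, replacing these $y_l$ by zero changes neither $\psi$ nor any gate, and the $j$th bracket equals $a_j$. The surrogate answer is then within $2Bt/\sqrt D=\nu_0$ of $F$.

*All queries are safe.* Consider the run that always receives surrogate answers. The vector $v_j$ is unused before phase $j$. By Lemma 1, except with probability $2He^{-cD}$, every query of every phase $j$ satisfies $a_j\le2B\eta=1/4$.

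Next, condition on $u_1,\dots,u_{l-1}$, on all the $v_j$, and on the method's randomness. This fixes all queries in phases $1,\dots,l$. For $l=H$ it also fixes the output. The vector $u_l$ remains uniform on the unit sphere of a subspace of dimension at least $D/2$. For $u$ uniform on the unit sphere of $\mathbb R^{D'}$, the spherical cap bound [17] is
$$\mathbb P(|\langle u,x\rangle|\ge1)\le2e^{-cD'/\|x\|^2}.$$
Thus some query violates a condition $|y_l|\le1$, or the output has $|y_H|>1$, with probability at most
$$2H(HS+1)e^{-cD/R^2}\le d^Ce^{-cd/M}.$$

With a large enough constant in $d\ge CM\log M$, all the failure probabilities sum to less than $1/2$. Outside these events, the true run equals the surrogate run, and $\|\nabla J(\widehat w)\|>2\varepsilon$. By averaging, some fixed admissible choice of $(u_j,v_j)$ gives $\mathbb E\|\nabla J(\widehat w)\|^2>\varepsilon^2$. Together with (12), this proves (5). □

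## Appendix B: Proof of Theorem 2

We use the following standard facts, where $\mathcal R$ is an odd $C^1$ function.

- *Poincaré inequalities* [17]. For $u$ uniform on the unit sphere and $d\ge2$, $\mathbb E\mathcal R(u)^2\le\mathbb E\|\nabla\mathcal R(u)\|^2/(d-1)$. For standard Gaussian $u$, $\mathbb E\mathcal R(u)^2\le\mathbb E\|\nabla\mathcal R(u)\|^2$.
- *Maurey–Pisier inequality* [18]. For standard Gaussian $u$ and $p\ge2$, $\|\mathcal R(u)\|_{L^p}\le\frac\pi2\sqrt p\,\|\nabla\mathcal R(u)\|_{L^p}$.
- *VC bound* [19]. For $n$ i.i.d. points in $\mathbb R^d$, the largest deviation between the empirical and true probabilities of a half-space has expectation at most $C\sqrt{d/n}$.

For a function $f$, a point $w$, and a radius $h$, define
$$\mathcal R_f(u)=\frac{f(w+hu)-f(w-hu)}{2h}-\langle\nabla f(w),u\rangle.$$
This function is odd, and
$$\nabla\mathcal R_f(u)=\tfrac12\big[\nabla f(w+hu)+\nabla f(w-hu)\big]-\nabla f(w).\tag{13}$$

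**Lemma 3.** *With exact values, $\|G_h(w)-\nabla Q_k(w;\xi)\|_{L^2}\le\sqrt2Lh$.*

*Proof.* The squared norm equals $d\,\mathbb E\mathcal R_{Q_k}(u_1)^2$. For $d\ge2$, the spherical Poincaré inequality, (13), and Assumption 2 bound it by $dL^2h^2/(d-1)$. For $d=1$, integrate (13) over $[0,1]$. □

**Lemma 4.** *If $1\le m\le d$ and $b\ge e^{2m}$, then for all admissible errors,*
$$\|\widehat g(w)-\nabla f(w)\|_{L^2}\le\frac{2\nu}{\delta\sqrt m}+300L\delta\sqrt d.$$

*Proof.* A standard normal variable exceeds $\sqrt m$ with probability at least $e^{-m}/4$. By the VC bound, (3) holds with probability at least $1/2$. Conditioning on (3) therefore increases $L^2$ norms by at most a factor $\sqrt2$.

Take $h=\delta$ and $\tau_0=11L\delta\sqrt{md}$, and first let $u$ be an unconditioned standard Gaussian vector. The function $J_k$ is $L$-smooth, and $\|u\|_{L^{2m}}\le\sqrt{d+2m}\le\sqrt{3d}$. The Maurey–Pisier inequality and (13) give
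$$\|\mathcal R_{J_k}(u)\|_{L^{2m}}\le4L\delta\sqrt{md}\le\tau_0/e.$$
Since $(|x|-\tau_0)_+\le|x|^m/\tau_0^{m-1}$, it follows that
$$\big\|(|\mathcal R_{J_k}(u)|-\tau_0)_+\big\|_{L^2}\le\tau_0e^{-m}.$$
The Gaussian Poincaré inequality and the independence of the samples give
$$\|\mathcal R_{f-J_k}(u)\|_{L^2}\le L\delta\sqrt{d/b}\le L\delta\sqrt d\,e^{-m}.$$

Let $n\Lambda$ be the objective of (4) at $g=\nabla f(w)$. Evaluation errors change each $Y_t$ by at most $\nu/\delta$, so
$$\Lambda\le\frac1n\sum_t\Big[(|\mathcal R_{J_k}(u_t)|-\tau_0)_++|\mathcal R_{f-J_k}(u_t)|\Big].$$
Under the conditioning, this yields $\|\Lambda\|_{L^2}\le17L\delta\sqrt{md}\,e^{-m}$.

Put $v=\widehat g(w)-\nabla f(w)$. By (3), the triangle inequality, and the optimality of $\widehat g(w)$,
$$\frac{e^{-m}}8\big(\sqrt m\|v\|-2\tau\big)_+\le\frac1n\sum_t\big(|\langle v,u_t\rangle|-2\tau\big)_+\le2\Lambda.$$
Hence $\|v\|\le(2\tau+16e^m\Lambda)/\sqrt m$. Taking $L^2$ norms proves the lemma. □

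*Estimation error.* We show that $e_i=g_i-\nabla J(w_i)$ satisfies $\|e_i\|_{L^2}\le\varepsilon/8$. It has three sources.

First, the hypothesis on $\nu$ ensures $m\le d$. By Lemma 4, replacing each $\widehat g(w_i)$ by the exact gradient of its batch changes $g_i$ by at most $302\varepsilon/A$ in $L^2$.

Second, $g_{k,i}$ contains at most $2s$ averages of (2) at radius $h_2$, and two at radius $h_1$. Their evaluation errors total at most
$$\sqrt d\,\nu\Big(\frac{2s}{h_2}+\frac2{h_1}\Big)=\frac{16\kappa\varepsilon}{s}\le\frac{16\varepsilon}A.$$

Third, remove these two contributions while keeping the actual iterates. Let $\overline G_h(w)$ be the expectation of (2) with exact values, averaged over the agents. Given the past, the means of the batches in Step 1 telescope to $\overline G_{h_2}(w_{i''})$. Step 2 adds $\overline G_{h_1}(w_{i'})-\overline G_{h_2}(w_{i''})$, and Step 3 adds $\nabla J(w_i)-\overline G_{h_1}(w_{i'})$. The total is $\nabla J(w_i)$.

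What remains is a sum of martingale differences. Each step has length at most $\mu$, so Lemma 3 and the assumptions give these bounds.

| Batch size | Variance per sample | Batches in $g_{k,i}$ |
|---|---|---|
| $b_3$ | at most $2(q^2+s^4)\varepsilon^2$ | 1 |
| $b_2$ | at most $s^4\varepsilon^2$ | fewer than $s$ |
| $b_1$ | at most $s^4\varepsilon^2$ | 1 |
| $b_0$ | at most $s^2\varepsilon^2$ | 1 |

In the finite-sum setting, only the frames are random in the first row, and the average variance is at most $2L^2h_2^2\le s^4\varepsilon^2$. Dividing each row by $Kb_j$ gives a total variance of at most $5\varepsilon^2/A$ in both settings. Therefore
$$\|e_i\|_{L^2}\le\big(318/A+\sqrt{5/A}\big)\varepsilon\le\varepsilon/8.$$

*Stationarity.* Smoothness gives
$$J(w_{i+1})\le J(w_i)-\mu\|g_i\|+\mu\|e_i\|+L\mu^2/2.$$
Summing yields $\frac1T\sum_i\|g_i\|\le\varepsilon/4+\frac1T\sum_i\|e_i\|$. At the output index $\hat\imath$, the norm $\|g_{\hat\imath}\|$ is at most twice this average. Each index is selected with conditional probability at most $2/T$, so $\|e_{\hat\imath}\|_{L^2}\le\sqrt2\varepsilon/8$. Thus
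$$\|\nabla J(\widehat w)\|_{L^2}\le\frac\varepsilon2+\frac\varepsilon4+\frac{\sqrt2\varepsilon}8<\varepsilon.$$

*Query count.* Since $s^3\ge q$, Steps 1 and 2 use at most $Cd[q^2+s^4+T(s^3+K)]$ queries over the network. Step 3 uses at most
$$CdTe^{2m}(s^2+Ke^{2m})\le CdT(s^3+Ke^{6m}),$$
by Young's inequality. Finally, $s^3\le C(q+\kappa^3)$, $s^4\le C(q^2+\kappa^4)$, and $m\le1+A^4\kappa^2$. All agents make equally many queries, which gives (6). □
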